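# Lower Bounds for Decomposing Optimal Power Flow under $N-1$ Disruptions: Cuts Can Need the Whole Scenario Tree, and Semidefinite Approximations Nearly Its Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Nagarajan solve a multi-stage optimal power flow problem with randomly timed $N-1$ disruptions by sharing cuts across the scenario tree, and ask for the best rule to generate them. We determine how much can be gained in the worst case by any method that, like theirs, maintains approximations satisfying the Bellman inequality on the whole state space. Fix the recovery time and the number $k\ge2$ of disruptions. We construct radial networks with one failing generator, uniformly distributed waiting times and a scenario tree of $S=\Theta(T^k)$ nodes over $T$ periods. On a network with $O(T)$ buses, certifying any fixed fraction of the optimal cost takes $\Omega(S)$ cuts, however they are chosen. For even $k\ge8$, on a network with $O(T^4)$ buses, approximations given by arbitrary linear, second-order cone or semidefinite programs need size $\Omega(\sqrt S/\log^{k/2}T)$. Conversely, $S$ cuts suffice for every instance, and so do second-order cone approximations of size $\sqrt S$ times a polynomial in the size of the model. With one priced battery added, approximations below these thresholds lead to capacity decisions that lose any prescribed factor. No complexity-theoretic assumption is used.

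## 1 Introduction

A distribution network with storage may have to ride through several failures before its batteries are replenished. Yang and Nagarajan (2022) model each failure as a disruption with a random time, a random location and a recovery period. With at most $k$ disruptions in $T$ periods, the scenario tree grows like $T^k$. Their variant of stochastic dual dynamic programming (SDDP; Pereira and Pinto 1991) shares each cut among all nodes whose latest disruption is the same, and they prove that it converges asymptotically. The decomposition has since been applied to wildfire disruptions (Yang et al. 2023). Yang and Nagarajan compare two cut generation rules numerically and leave the choice of the best rule open. They also suggest importance sampling and adaptive sampling as routes to rarer events and larger networks.

The iteration complexity of SDDP is now well studied. For a fixed state dimension and additive accuracy, it is polynomial in the horizon under deterministic selection of trial points (Lan 2022, Zhang and Sun 2022) and under random sampling (Leclère 2026). Dimension-free bounds hold under strong convexity (Barros and Guigues 2026). Zhang and Sun (2020, 2022) give lower bounds that are exponential in the dimension. Those bounds concern particular algorithms on deterministic instances, where one well-chosen cut per stage would be enough, so they leave room for a better rule. Hardness results for stochastic programming (Dyer and Stougie 2006, Hanasusanto et al. 2016) concern other models and do not identify an exponent.

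One could also replace cuts by richer functions, such as sums of separate cut models, convex quadratics, or input-convex networks (Amos et al. 2017, Liu et al. 2026). A short description with auxiliary variables can encode exponentially many cuts. The theory of extended formulations limits such descriptions (Fiorini et al. 2015, Lee et al. 2015, Chan et al. 2016, Song and Parrilo 2021). It does not apply directly, because it treats formulations that must serve many objectives, whereas a decomposition method has to bound only one optimal value.

In this paper, we regard the approximations held by an algorithm as a certificate for its lower bound, and ask how small a certificate can be. To our knowledge, the resulting lower bounds are the first for SDDP-type methods that hold for every choice of trial points and allow auxiliary variables. Let $S$ be the number of nodes of the scenario tree. Our contributions are as follows:

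- On a family of radial networks with fixed $k\ge2$ and fixed recovery time, $K$ cuts certify only an $O(K/S)$ fraction of the optimal cost (Theorem 4). Since $S$ cuts always suffice (Theorem 2), sharing cuts saves only a constant factor there, under every cut generation rule and every sampling scheme.
- Second-order cone approximations of size $\sqrt S$ times a polynomial in the model size always suffice (Theorem 2). For fixed even $k\ge8$ and fixed recovery time, a second family requires size $\Omega(\sqrt S/\log^{k/2}T)$ to certify a fixed fraction of the cost, even with unrestricted semidefinite descriptions (Theorem 9). This is our main result.
- After one priced battery is added, both bounds carry over to the quality of the first-stage decision (Corollary 10).

The lower bounds concern approximations that are valid on the whole state space, as SDDP cuts are. Our networks grow with $T$. Their waiting times are uniform on an interval, which the model permits but which differs from the exponential law in the experiments of Yang and Nagarajan. The optimal policies are explicit, so the results limit the method and do not say that these instances are hard by other means.

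Section 2 recalls the model and defines certificates. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats battery capacity decisions.

## 2 Problem Formulation

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $T$, $\Omega$, $\tau^\omega$ | number of periods, set of disruption scenarios, recovery time |
| $x=(s^p,w,u)\in\mathcal X$ | state (generation, battery charges, power capacities) and the box given by its bounds |
| $f_t^\omega$, $\theta_t^\omega$ | value function after disruption $(t,\omega)$, and its approximation |
| $z^*$, $LB(\theta)$ | optimal value, and value of the master problem |
| $S$ | number of disruption histories |
| $[m]$, $c^+$ | $\{1,\dots,m\}$ and $\max\{c,0\}$ |

We use the model of Yang and Nagarajan (2022) with periods of unit length. The network is a tree. In each period, every bus $i$, every line $ij$ and every battery satisfy, respectively,

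$$z^p_{it}+s^p_{it}-d^p_{it}+L^{p+}_{it}-L^{p-}_{it}=\sum_jP_{ijt},\tag{1a}$$

$$P_{ijt}^2+Q_{ijt}^2\le W_{ij}^2,\tag{1b}$$

$$w_t=w_{t-1}-y_t\in[0,\bar I],\qquad z_t^p\le\min_\ell\{\alpha^\ell y_t+\beta^\ell\},\qquad (z_t^p)^2+(z_t^q)^2\le u^2.\tag{1c}$$

Here $z^p$ is battery output, $s^p$ is generation, $d^p$ is demand, $L^{p\pm}\ge0$ is load mismatch, and $P_{ijt}=-P_{jit}$ is active flow. The model also contains the reactive analogue of (1a), the LinDistFlow voltage equations, voltage bounds, and generator bounds and ramp limits. The capacities $u\in[0,\bar u]$ are bought before period 1 at a linear cost. Each period incurs a convex quadratic generation cost and a penalty $c^l$ per unit of mismatch.

A disruption $(t,\omega)$ removes one component in periods $t,\dots,t+\tau^\omega$, which we call an *outage*. The first disruption occurs at time $1+t'$, and the one after $(t,\omega)$ occurs at time $t+\tau^\omega+t'$, where $t'\ge1$ is a fresh waiting time. We assume the following throughout.

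**A.1** The waiting times and scenarios are drawn independently from two fixed distributions.

**A.2** All costs are nonnegative.

**A.3** Every stage problem is feasible from every state in $\mathcal X$. The mismatch variables have finite upper bounds that are large enough not to bind.

Assumption A.3 corresponds to Lemma 1 and Assumption A.8 of Yang and Nagarajan.

Let $\theta=(\theta_t^\omega)$ be a family of functions on $\mathcal X$, with $\theta_t^\omega=0$ for $t>T$. The stage problem at $(t,\omega)$ chooses a feasible plan for periods $t,\dots,T$, starting from state $x$. The plan is followed until the next disruption $(\tilde t,\tilde\omega)$, and the value of the problem is

$$(B\theta)_t^\omega(x)=\min\ \mathbb E\Big[\text{cost of periods }t,\dots,\min\{\tilde t-1,T\}+\theta_{\tilde t}^{\tilde\omega}(x_{\tilde t-1})\Big].\tag{2}$$

The master problem is the analogous problem from period 1. It also chooses $u$, and we denote its value by $LB(\theta)$. The value functions satisfy $f=Bf$, and $z^*=LB(f)$. By backward induction they are finite, convex and lower semicontinuous.

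A *history* is a nonempty sequence of disruptions within the horizon that has positive probability of being the first ones to occur. The $S$ histories are the nodes of the scenario tree other than its root.

**Definition 1.** A *certificate* is a family $\theta$ with $0\le\theta_t^\omega\le(B\theta)_t^\omega$ on $\mathcal X$ for all $(t,\omega)$.

- It is a *$K$-cut certificate* if each $\theta_t^\omega$ is the maximum of $0$ and some affine functions, called cuts, with at most $K$ cuts in total.
- A function $\theta_t^\omega$ has *size* at most $d$ if there is an affine map $M$ into the symmetric $d\times d$ matrices such that, for all $x\in\mathcal X$ and $c\in\mathbb R$,
$$\theta_t^\omega(x)\le c\iff M(x,c,\mathbf y)\succeq0\ \text{ for some vector }\mathbf y .$$
Linear equations in $(x,c,\mathbf y)$ may be added on the right at no charge. The size of a certificate is the sum of the sizes of its functions.

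The condition $\theta\le B\theta$ is the usual Bellman inequality (de Farias and Van Roy 2003). Taking $M$ block diagonal, each linear inequality adds one to the size and each three-dimensional second-order cone adds two.

**Lemma 1.**

1. *Start from $\theta=0$ and repeatedly replace some $\theta_t^\omega$ by its maximum with an affine minorant of the current $(B\theta)_t^\omega$. After $K$ steps, $\theta$ is a $K$-cut certificate.*
2. *Every certificate satisfies $\theta\le f$, and so $LB(\theta)\le z^*$.*
3. *Fix a certificate, a policy and $j\ge1$. Let $(t_j,\omega_j)$ be the $j$-th disruption and $x$ the state in which the policy meets it. Then*
$$LB(\theta)\le\mathbb E\big[\text{cost incurred before }t_j+\theta_{t_j}^{\omega_j}(x)\big].$$

*Proof.* The operator $B$ is monotone, and $B0\ge0$ by A.2. Raising $\theta$ therefore preserves every earlier inequality, which proves part 1. Part 2 follows by backward induction on $t$. For part 3, insert the policy's first plan into the master problem. Then use $\theta\le B\theta$ and insert its next plan into (2), and repeat until the $j$-th disruption is reached. □

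Part 1 covers Algorithm 1 of Yang and Nagarajan, started from the bound $\theta\ge0$. It holds for both of their rules, DOnly and GenAll, for any other rule, for any forward sampling, and with their cut pre-generation.

## 3 Certificates That Always Suffice

A disruption that can be reached by many histories must have a small subtree below it. This gives a way to beat one cut per node. Let $\nu$ bound the number of variables and constraints describing a plan and its cost in one stage problem.

**Theorem 2.** *For every instance satisfying A.1–A.3 and every $\epsilon>0$, the bound $LB(\theta)\ge z^*-\epsilon$ is attained by*

1. *an $S$-cut certificate, and*
2. *a certificate of size $O(\nu T|\Omega|\sqrt S)$ that uses only linear and second-order cone constraints.*

*Proof.* The subtree rooted at a history depends only on its last disruption $(t,\omega)$. For part 2, call such a pair *small* if this subtree has at most $\sqrt S$ nodes. For part 1, call no pair small. Every pair that can follow a small pair is small.

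Set $\theta_t^\omega=f_t^\omega$ for the small pairs, so that $\theta=B\theta$ there. The extensive form of the subtree describes each of these functions with size $O(\nu\sqrt S)$.

We now go down the tree and give one cut to each history whose last pair is not small. Each cut will lie strictly below the corresponding value function on $\mathcal X$. Suppose that a history has received the cut $\lambda$. Consider the objective of (2), with the true value functions, minus $\lambda(x)$. It is positive and lower semicontinuous on the compact convex set of feasible pairs of a state $x$ and a plan. Its minimum is therefore positive.

Each value function is the supremum of its strict affine minorants, and these minorants form a convex set. We use Sion's (1958) minimax theorem: the minimum over a compact convex set and the supremum over a convex set can be exchanged if the function is convex and lower semicontinuous in the first argument, and concave and upper semicontinuous in the second. It shows that the value function of each child that is not small can be replaced by one strict affine minorant, with the minimum remaining positive. Give these cuts to the children. At the root, apply the same argument to the master problem, with the constant $z^*-\epsilon$ in place of $\lambda$.

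For each remaining pair, let $\theta_t^\omega$ be the maximum of $0$ and the cuts of the histories that end in it. By monotonicity, $\theta$ is a certificate with $LB(\theta)\ge z^*-\epsilon$. This proves part 1.

Histories with the same last pair have disjoint subtrees. In part 2, a pair that is not small therefore receives fewer than $\sqrt S$ cuts. Summing over the at most $T|\Omega|$ pairs completes the proof. □

Theorem 2 bounds the size of a certificate and not the time needed to find it.

## 4 Lower Bounds

### 4.1 A Family of Radial Networks

Both lower bounds use one construction. Its parameters are integers $k,m\ge2$, a recovery time $\tau\ge0$, a set $E$ of $n$ laterals, and numbers $\phi_e(j,i)\in[0,1]$ for $e\in E$, $j\in[k]$ and $i\in[m]$. Let $H=\tau+1$ be the length of an outage. There is a single scenario, so we drop $\omega$.

**Timing.** The waiting time is uniform on $\{kmH+1,\dots,(k+1)mH\}$, and $T=k(km+m+1)H$. The $j$-th outage then lies in the window

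$$\big[\,j(km+1)H-\tau+1,\ \ j(km+1)H+kmH\,\big].$$

These windows are disjoint, and the $k$-th ends at $T$. Exactly $k$ outages therefore occur, and

$$(mH)^k\le S\le2(mH)^k.\tag{3}$$

Each outage contains exactly one multiple $t$ of $H$. Its *label* is the $i\in[m]$ congruent to $t/H$ modulo $m$. Given the past, the start of an outage is uniform on $mH$ consecutive periods. Hence the labels $i_1,\dots,i_k$ are independent and uniform. Put $\phi_{et}=\phi_e(j,i)$ if $t$ is a multiple of $H$ in window $j$ with label $i$, and $\phi_{et}=0$ otherwise.

**Network.**

- The root bus $0$ has no load. It has a generator with zero cost, range $[0,2n]$ and ramp limits $\pm2n$. This is the component that fails.
- Lateral $e$ is a path $0$–$e'$–$e''$ whose two lines have limit $1$. The demands are $1-\phi_{et}$ at $e'$ and $\phi_{et}$ at $e''$. A battery sits at $e''$.
- A bus $*$ has demand $n$ and a backup battery. It is joined to the root by a line with limit $n$.

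All batteries are lossless ($z^p\le y$), with $\bar I=10nkH$, $\bar u=2n$ and zero capacity cost. We set $c^l=1$. There is no reactive demand, and zero reactive generation is allowed. The impedances are small enough that the voltage bounds can be met for all flows within the line limits.

Let $x_j(\xi,\zeta)$ be the state with $s^p=2n$, $u=\bar u$ and charges

$$w_e=(k-j+1)H+\xi_e,\qquad w_*=(k-j+1)nH-\zeta .$$

The initial charges are those of $x_1(\xi^0,\zeta^0)$, where $(\xi^0,\zeta^0)$ is chosen later.

The *greedy policy* installs $\bar u$ and leaves the batteries idle outside outages. In an outage period, battery $e$ supplies $1+\phi_{et}$, or its remaining charge if that is smaller. The backup supplies the rest of the total demand $2n$ until it is empty. Any remaining shortfall is mismatch at bus $*$. This policy respects all line limits.

**Lemma 3.**

1. *If $t$ is a possible time of the $j$-th disruption and $x_j(\xi,\zeta)\in\mathcal X$, then*
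$$f_t(x_j(\xi,\zeta))=\mathbb E\Big(\zeta-\sum_{e}\min\Big\{\xi_e,\sum_{l=j}^k\phi_e(l,i_l)\Big\}\Big)^+,\tag{4}$$
*where $t$ determines $i_j$ and the later labels are random. With $j=1$, $(\xi,\zeta)=(\xi^0,\zeta^0)$ and all labels random, the right side equals $z^*$.*
2. *Let $\xi_e=\xi_e^0-\sum_{l<j}\phi_e(l,i_l)$ and $\zeta=\zeta^0-\sum_e\sum_{l<j}\phi_e(l,i_l)$. If $x_j(\xi,\zeta)$ has nonnegative charges, the greedy policy meets the $j$-th disruption in this state and has incurred no cost.*

*Proof.* Fix the remaining disruptions, and let $O$ be their $(k-j+1)H$ outage periods. Write $\kappa_e$ for the minimum in (4). Under the greedy policy, battery $e$ supplies $|O|+\kappa_e$ in total. The mismatch is thus $(\zeta-\sum_e\kappa_e)^+$.

Now take any feasible operation. The quantity $1-P_{0e't}$ is nonnegative in every period by (1b). By (1a), it equals the battery output plus the net mismatch on lateral $e$. Summing over all remaining periods, we see that its sum over $O$ is at most $w_e$ plus the total absolute mismatch on the lateral.

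The balance at $e'$ and the limit on line $e'e''$ give a second bound: $1-P_{0e't}$ is at most $1+\phi_{et}$ plus the absolute mismatch at $e'$. Together,

$$\sum_{t\in O}(1-P_{0e't})\le|O|+\kappa_e+\text{mismatch on lateral }e.$$

The first argument also bounds $\sum_{t\in O}(n-P_{0*t})$ by $n|O|-\zeta$ plus the mismatch at $*$. During an outage, the flows leaving the root sum to the net mismatch at the root. Adding all these relations shows that the total mismatch is at least $\zeta-\sum_e\kappa_e$. This proves part 1.

For part 2, run every lateral battery at rate $1+\phi_{et}$ in the first $j-1$ outages, with the backup supplying the rest. The charges never increase and end at the stated nonnegative values. No battery is exhausted early, so this is the greedy policy. □

### 4.2 Cuts

The next proof uses a midpoint argument familiar from the hiding sets of Kaibel and Weltge (2015).

**Theorem 4.** *For all $k,m\ge2$ and $\tau\ge0$, there is an instance of Section 4.1 with $2km+2$ buses and $z^*=1/2$ on which every $K$-cut certificate satisfies*

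$$LB(\theta)\le\frac K{m^k}\,z^*.$$

*Proof.* Let $E=[k]\times[m]$, and let $\phi_e(j,i)$ be $1$ if $e=(j,i)$ and $0$ otherwise. Set $\xi_e^0=1/2$ and $\zeta^0=(k+1)/2$. By Lemma 3, the greedy policy sheds $1/2$ on every path, and $z^*=1/2$.

Encode the first $k-1$ labels as the set $b=\{(j,i_j):j<k\}$. The greedy policy meets the last disruption at no cost, in the state $x^b=x_k(\xi,\zeta)$ with

$$\xi_e=\tfrac12-\mathbf 1[e\in b],\qquad\zeta=\tfrac{3-k}2 .$$

For every possible time $t$ of the last disruption, (4) gives

$$f_t\Big(\frac{x^b+x^{b'}}2\Big)=\Big(\frac{|b\cap b'|-(k-2)}2\Big)^+.$$

This is $1/2$ if $b=b'$ and $0$ otherwise. Every cut of $\theta_t$ lies below $f_t$, so it is positive at no more than one of the states $x^b$.

Hence $\theta_t(x^b)>0$ for at most $K$ pairs $(b,t)$. Each pair has probability at most $m^{-k}$, and $\theta_t(x^b)\le1/2$. Part 3 of Lemma 1 completes the proof. □

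For $\tau=0$ there are exactly $m^k$ sample paths, so each cut certifies the cost of at most one path.

### 4.3 A Separation Bound for Semidefinite Descriptions

The midpoint argument fails once auxiliary variables are allowed. We replace it by showing that a small semidefinite description cannot separate a certain polytope from many points just outside it.

Let $r\ge4$. Call the elements of $[r]\times[m]$ *vertices* and the sets $\{j\}\times[m]$ *parts*. A *transversal* contains one vertex from each part. Let $E$ be the family of four-element subsets of transversals. For $a\in\mathbb R^E$ and a transversal $Y$, define

$$F_a(Y)=\binom r4^{-1}\sum_{e\subseteq Y}a_e,\qquad\mathcal P=\{a:\|a\|_\infty\le10,\ F_a(Y)\ge0\text{ for all }Y\}.$$

We follow the plan of Lee et al. (2015): find signed weights that are positive on simple squares, and reach general semidefinite descriptions through low-degree matrix polynomials. Their general theorem loses a constant factor in the exponent, which would not match Theorem 2. We avoid this loss in two ways. We place the random variables on pairs of vertices (Lemma 5), and we reweight the test vectors (Lemma 7).

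Our signed weights make an integer sum behave as if it were $1/2$, as in Grigoriev's (2001) knapsack bound. The use of a sum over a large alphabet was suggested by work on quantum summation (Meyer and Pommersheim 2011).

Fix a smooth even function $\psi\ge0$ supported in $[-\frac12,\frac12]$, with $\int\psi^2=2\pi$. For integers $z$, put

$$h(z)=\frac1{2\pi}\int\psi(\alpha)e^{\mathrm i\alpha z}\,d\alpha,\qquad\mu(z)=h(z)^2.$$

Then $\mu$ is a symmetric probability distribution on $\mathbb Z$ with finite moments of all orders. On $[-\pi,\pi]$ its characteristic function is $(\psi*\psi)/2\pi$, which is nonnegative and vanishes outside $[-1,1]$.

Let $Z=(Z_g)$ consist of independent variables with law $\mu$, one for each pair $g$ of vertices from different parts. For a transversal $b$, set

$$\sigma_b=\sum_{g\subseteq b}Z_g,\qquad D_b=\frac{\sin\pi(\sigma_b-\frac12)}{\pi(\sigma_b-\frac12)}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i\vartheta/2}e^{-\mathrm i\vartheta\sigma_b}\,d\vartheta .\tag{5}$$

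Note that $|D_b|\le1$.

**Lemma 5.** *There is an absolute integer $c_0\ge4$ such that the following hold with $\gamma=r^{-c_0}$.*

1. *Let $G=\sum_{v\in b}G_v$, where $G_v$ is a bounded real function of $Z$ that does not depend on any $Z_g$ with $v\in g$. Then $\mathbb E[D_bG^2]\ge0$.*
2. *We have $\mathbb ED_b>0$. There is a map $Z\mapsto a(Z)\in\mathcal P$ with finitely many values such that $\|a(Z)\|_\infty\le1$ and $\mathbb E[D_bF_{a(Z)}(b)]\le-4\gamma$ for every $b$.*

*Proof.* For part 1, condition on the variables of the pairs not contained in $b$. Let $\Psi(Z)=G(Z)\prod_{g\subseteq b}h(Z_g)$, and let $\hat\Psi(\alpha)=\sum_Z\Psi(Z)e^{-\mathrm i\alpha\cdot Z}$ be its Fourier transform on the torus.

The contribution of $G_v$ to $\hat\Psi$ has the factor $\prod_{g\ni v}\psi(\alpha_g)$, with angles taken modulo $2\pi$. So if $\hat\Psi(\alpha)\ne0$, some $v\in b$ has $|\alpha_g|\le\frac12$ modulo $2\pi$ for all pairs $g\subseteq b$ containing $v$. Any two vertices of $b$ lie in a common pair. Writing $\mathbf 1$ for the all-ones vector, we conclude that

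$$\hat\Psi(\alpha+\vartheta\mathbf 1)\ne0\ \text{ and }\ \hat\Psi(\alpha+\vartheta'\mathbf 1)\ne0\quad\Longrightarrow\quad\vartheta-\vartheta'\in[-1,1]+2\pi\mathbb Z .\tag{6}$$

Put $\Lambda_\alpha(\vartheta)=\hat\Psi(\alpha+\vartheta\mathbf 1)$. By Parseval's identity, for every $\vartheta'$, the expectation $\mathbb E[G^2e^{-\mathrm i\vartheta\sigma_b}]$ is the average over $\alpha$ of $\Lambda_\alpha(\vartheta'+\vartheta)\overline{\Lambda_\alpha(\vartheta')}$. By (5), $\mathbb E[D_bG^2]$ is therefore the average over $\alpha$ of

$$\frac1{4\pi^2}\int_{\text{one period}}\int_{-\pi}^{\pi}e^{\mathrm i\vartheta/2}\Lambda_\alpha(\vartheta'+\vartheta)\overline{\Lambda_\alpha(\vartheta')}\,d\vartheta\,d\vartheta'.$$

By (6), $\Lambda_\alpha$ is supported on the $2\pi$-translates of an interval $I_\alpha$ of length $2$. Choose the period to contain $I_\alpha$. For $\vartheta'\in I_\alpha$, the interval $[\vartheta'-\pi,\vartheta'+\pi]$ contains $I_\alpha$ and meets no other translate, because $2<\pi$. The double integral thus equals

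$$\Big|\int_{I_\alpha}e^{\mathrm i\vartheta/2}\Lambda_\alpha(\vartheta)\,d\vartheta\Big|^2\ge0 .$$

For part 2, let $\chi$ be the characteristic function of $\sigma_b$. It is nonnegative and vanishes on $[1,2\pi-1]$. Also $\chi(\vartheta)\ge1-\vartheta^2\,\mathbb E\sigma_b^2/2$ and $\mathbb E\sigma_b^2=O(r^2)$. For an absolute $c_1>0$, it follows that

$$\mathbb ED_b=\frac1{2\pi}\int_{-1}^1\cos(\vartheta/2)\chi(\vartheta)\,d\vartheta\ge\frac{c_1}r .$$

We have $D_b\,(\sigma_b-\frac12)^2=-(-1)^{\sigma_b}(\sigma_b-\frac12)/\pi$. This has mean zero, since $\chi(\pi)=\chi'(\pi)=0$. Consequently,

$$\mathbb E[D_b\,\sigma_b(\sigma_b-1)]=-\tfrac14\mathbb ED_b\le-\frac{c_1}{4r}.$$

Next we truncate. Let $\bar Z_g=Z_g\mathbf 1[|Z_g|\le R]$ and $\bar\sigma_Y=\sum_{g\subseteq Y}\bar Z_g$. With $A=\sum_{g\subseteq b}|Z_g|$, truncation changes $\sigma_b(\sigma_b-1)$ by at most $(A+1)^2\mathbf 1[A>R]$. The mean of this error is at most $\mathbb E(A+1)^3/R=O(r^6/R)$. So some integer $R=O(r^7)$ gives $\mathbb E[D_b\,\bar\sigma_b(\bar\sigma_b-1)]\le-c_1/(8r)$.

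Define

$$a_e(Z)=\frac1{42R^2}\Bigg(\sum_{g,g'\subseteq e}\frac{\bar Z_g\bar Z_{g'}}{\binom{r-|g\cup g'|}{4-|g\cup g'|}}-\sum_{g\subseteq e}\frac{\bar Z_g}{\binom{r-2}2}\Bigg).$$

The sums have $36$ and $6$ terms, so $|a_e(Z)|\le1$. Each denominator counts the sets $e\subseteq Y$ in which its monomial appears. Hence

$$F_{a(Z)}(Y)=\frac{\bar\sigma_Y(\bar\sigma_Y-1)}{42R^2\binom r4}.$$

This is nonnegative because $\bar\sigma_Y$ is an integer, so $a(Z)\in\mathcal P$. The denominator is $O(r^{18})$, so a large enough absolute $c_0$ gives the claimed inequality. □

**Lemma 6.** *Let $0<\delta\le\frac12$, let $\ell\ge1$ be an integer, and put $\eta=\delta^2/(9\ell^r)$. Suppose that vectors $\mathbf u_b\in\mathbb R^d$, indexed by a set of transversals, satisfy $\sum_b\mathbf u_b\mathbf u_b^\top\preceq I$ and $\|\mathbf u_b\|^2\le\eta$. Then $J=\sum_bD_b\mathbf u_b\mathbf u_b^\top$ satisfies $-I\preceq J\preceq I$ and*

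$$\Pr[\lambda_{\min}(J)\le-2\delta]\le\frac{2d}\delta e^{-\delta\ell}.$$

*Proof.* The first claim follows from $|D_b|\le1$. Let $A=(I-J)^\ell$ and take its orthogonal decomposition $A=\sum_UA^U$ over sets $U$ of pairs (Efron and Stein 1981). The component $A^U$ is bounded and depends only on $(Z_g)_{g\in U}$. The decomposition is linear, and a function has no component that involves a variable on which it does not depend.

The matrix $A$ is a sum of constant matrices multiplied by products of at most $\ell$ of the $D_b$. If $A^U\ne0$, the pairs in $U$ therefore touch at most $\ell$ vertices in each part. Say that $U$ *covers* $b$ if it touches every vertex of $b$. Then each such $U$ covers at most $\ell^r$ transversals.

Write $A\mathbf u_b=G_b+G'_b$, where $G_b'$ is the sum of $A^U\mathbf u_b$ over the sets $U$ that cover $b$. By orthogonality,

$$\sum_b\mathbb E\|G_b'\|^2\le\ell^r\eta\,\mathbb E\|A\|_F^2=\frac{\delta^2}9\,\mathbb E\|A\|_F^2,\qquad\sum_b\mathbb E\|G_b\|^2\le\sum_b\mathbb E\|A\mathbf u_b\|^2\le\mathbb E\|A\|_F^2 .$$

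Every component of $G_b$ misses some vertex of $b$. Part 1 of Lemma 5, applied to each coordinate, gives $\mathbb E[D_b\|G_b\|^2]\ge0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\operatorname{tr}(AJA)=\sum_b\mathbb E\big[D_b\|G_b+G_b'\|^2\big]\ge-\Big(\frac{2\delta}3+\frac{\delta^2}9\Big)\mathbb E\|A\|_F^2\ge-\delta\,\mathbb E\|A\|_F^2 .$$

In terms of the eigenvalues $\lambda_i$ of $J$, this says

$$\mathbb E\sum_i(\lambda_i+\delta)(1-\lambda_i)^{2\ell}\ge0 .$$

Every summand is at most $2(1+\delta)^{2\ell}$. A summand with $\lambda_i\le-2\delta$ is at most $-\delta(1+2\delta)^{2\ell}$. The expected number of such eigenvalues is therefore at most

$$\frac{2d}\delta\Big(\frac{1+\delta}{1+2\delta}\Big)^{2\ell}\le\frac{2d}\delta e^{-\delta\ell}.\qquad\square$$

To obtain short vectors, we use the idea of reducing leverage scores by reweighting a few rows (Cohen et al. 2015).

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $M(Z)\succeq0$ have order at most $d$ and take finitely many values. Suppose that $\mathbb EM\succ0$ and $M(Z)\preceq(2d/\gamma)\,\mathbb EM$ for all $Z$. Then $\mathbb E[(D_b+\gamma)M]\succeq0$ for all but at most $d\,(r^{C_0}\ln2d)^r$ transversals $b$.*

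*Proof.* After a congruence we may assume $\mathbb EM=I$. Set

$$\delta=\gamma/6,\qquad\ell=\big\lceil\delta^{-1}\ln(2d^2/\delta^3)\big\rceil,\qquad\eta=\delta^2/(9\ell^r).$$

In this proof, $b$ ranges over the exceptional transversals. For each of them, choose a unit vector $\mathbf v_b$ with $\mathbb E[D_b\,\mathbf v_b^\top M\mathbf v_b]<-\gamma$.

Minimize $\ln\det\Gamma-\eta\sum_b\ln\kappa_b$ over weights $\kappa_b\in(0,1]$, where $\Gamma=I+\sum_b\kappa_b\mathbf v_b\mathbf v_b^\top$. A minimizer exists, since the objective tends to infinity when a weight tends to zero. At a minimizer, put $\mathbf u_b=\sqrt{\kappa_b}\,\Gamma^{-1/2}\mathbf v_b$.

The derivative of the objective in $\ln\kappa_b$ is $\|\mathbf u_b\|^2-\eta$. So $\|\mathbf u_b\|^2\le\eta$, with equality whenever $\kappa_b<1$. Also $\sum_b\mathbf u_b\mathbf u_b^\top=I-\Gamma^{-1}\preceq I$. Taking traces, at most $d/\eta$ weights are less than one.

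Let $J$ be as in Lemma 6, let $M'=\Gamma^{1/2}M\Gamma^{1/2}$, and let $\kappa=\sum_b\kappa_b$. By the choice of the $\mathbf v_b$,

$$\mathbb E\operatorname{tr}(M'J)=\sum_b\kappa_b\,\mathbb E[D_b\,\mathbf v_b^\top M\mathbf v_b]\le-\gamma\kappa .$$

On the other hand, $\mathbb E\operatorname{tr}M'=\operatorname{tr}\Gamma\le d+\kappa$, and always $\operatorname{tr}M'\le(d/\delta)\operatorname{tr}\Gamma$. Lemma 6 gives $J\succeq-2\delta I$ outside an event of probability at most $\delta^2/d$, and $J\succeq-I$ on that event. Hence

$$\mathbb E\operatorname{tr}(M'J)\ge-3\delta\operatorname{tr}\Gamma\ge-\frac\gamma2(d+\kappa).$$

The two estimates give $\kappa\le d$, so at most $d$ weights equal one. The number of exceptional transversals is at most $d+d/\eta\le18d\ell^r/\delta^2$. Since $\delta=r^{-c_0}/6$, this has the stated form. □

We can now state the separation bound. Put $\varepsilon=\gamma/r$, and for each transversal $b$ define

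$$a^b_e=|e\setminus b|-\varepsilon,\qquad\text{so that}\qquad F_{a^b}(Y)=\frac4r|Y\setminus b|-\varepsilon .\tag{7}$$

The point $a^b$ violates only the inequality of $\mathcal P$ indexed by $Y=b$.

**Proposition 8.** *Let $\mathcal Q=\{a:M(a,\mathbf y)\succeq0\text{ for some }\mathbf y\}$, where $M$ is affine of order $d$ and linear equations may be added. If $\mathcal P\subseteq\mathcal Q$, then $a^b\in\mathcal Q$ for all but at most $d\,(r^{C_0}\ln2d)^r$ transversals $b$.*

*Proof.* Choose a feasible $\mathbf y$ for each of the finitely many values of $a(Z)$. Let $M(Z)\succeq0$ be the resulting matrices, restricted to the orthogonal complement of their common kernel. If that complement is zero, all matrix inequalities below hold trivially.

As in optimal design (Kiefer and Wolfowitz 1960), take a finitely supported probability measure $\varrho$ that maximizes the determinant of $\bar M=\int M\,d\varrho$. Differentiating toward a point mass gives $\operatorname{tr}(\bar M^{-1}M(Z))\le d$, and so $M(Z)\preceq d\bar M$.

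Thus $M+\gamma\bar M$ satisfies the hypotheses of Lemma 7. Fix a transversal $b$ that is not exceptional for it. We show that $a^b\in\mathcal Q$.

Let $\mathbb P$ be the law of $Z$, and consider the signed measure

$$\nu_b=(D_b+\gamma)\,\mathbb P+\gamma(\mathbb ED_b+\gamma)\,\varrho .$$

Its total variation is at most $(1+\gamma)^2\le2$, and its mass $q$ lies in $(0,2]$. Moreover,

$$\int M\,d\nu_b=\mathbb E[(D_b+\gamma)(M+\gamma\bar M)]\succeq0 .$$

Let $\tilde a=\int a(Z)\,d\nu_b$. The map $M$ and the equations are affine, so $\tilde a/q\in\mathcal Q$. By part 2 of Lemma 5 and $0\le F_{a(Z)}\le1$,

$$\|\tilde a\|_\infty\le2,\qquad F_{\tilde a}(b)\le-4\gamma+\gamma+\gamma(1+\gamma)\le-\gamma .$$

Set $a'=(a^b-\tilde a/r)/(1-q/r)$. Since $q/r\le\frac12$, we have $\|a'\|_\infty\le9$. By (7), the function $F_{a^b}-F_{\tilde a}/r$ is at least $-\varepsilon+\gamma/r=0$ at $b$. At every other transversal it is at least $4/r-\varepsilon-2/r>0$.

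Therefore $a'\in\mathcal P\subseteq\mathcal Q$. By convexity,

$$a^b=\frac qr\cdot\frac{\tilde a}q+\Big(1-\frac qr\Big)a'\in\mathcal Q .\qquad\square$$

### 4.4 Semidefinite Approximations

We now place this geometry in the middle of the horizon. The first half of the disruptions will select a point $a^b$, and the second half will select an inequality $Y$.

**Theorem 9.** *There is an absolute constant $C$ with the following property. For all even $k\ge8$, $m\ge2$ and $\tau\ge0$, there is an instance of Section 4.1 with $O(k^4m^4)$ buses and $z^*>0$ on which every certificate of size $K$ satisfies*

$$LB(\theta)\le K\Big(\frac{k^C\ln m}m\Big)^{k/2}z^* .$$

*Proof.* Let $r=k/2$ and take $E$ from Section 4.3, so that $n=\binom r4m^4$. Each vertex lies in $4n/(rm)$ members of $E$. Hence $\sum_e|e\cap Y|=4n/m$ for every transversal $Y$. For $j\in[r]$, set

$$\phi_e(j,i)=\tfrac1{20}\mathbf 1[(j,i)\in e],\qquad\phi_e(r+j,i)=\mathbf 1[(j,i)\in e].$$

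The two halves of the label sequence define independent uniform transversals $b=\{(j,i_j):j\in[r]\}$ and $Y=\{(j,i_{r+j}):j\in[r]\}$.

Put $\bar\zeta=4n/m-\frac12\binom r4$. Let $x(a)=x_{r+1}(\xi,\bar\zeta)$ with $\xi_e=\frac72+\frac1{20}a_e$. If $\|a\|_\infty\le10$, then $x(a)\in\mathcal X$ and $\xi_e\in[3,4]$. In that case,

$$\min\{\xi_e,|e\cap Y|\}=|e\cap Y|-\big(\tfrac12-\tfrac1{20}a_e\big)\mathbf 1[e\subseteq Y].$$

For each possible time $t$ of disruption $r+1$, formula (4) becomes

$$f_t(x(a))=\tfrac1{20}\tbinom r4\,\mathbb E\big[(-F_a(Y))^+\mid i_{r+1}\big].\tag{8}$$

Choose the initial charges by $\xi_e^0=\frac72+\frac1{20}(4-\varepsilon)$ and $\zeta^0=\bar\zeta+n/(5m)$. By part 2 of Lemma 3, the greedy policy meets disruption $r+1$ at no cost, in the state $x(a^b)$. By (7), it then sheds $\Delta=\frac1{20}\binom r4\varepsilon$ if $Y=b$, and nothing otherwise. The greedy policy is optimal by Lemma 3, so

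$$z^*=m^{-r}\Delta,\qquad f_t(x(a^b))\le m^{-(r-1)}\Delta=m\,z^* .$$

We may assume $K\le m^r$, since otherwise the claim follows from $LB(\theta)\le z^*$. Let $M_t$, of order $d_t$, describe $\theta_t$. Define

$$\mathcal Q_t=\{a:M_t(x(a),0,\mathbf y)\succeq0\text{ for some }\mathbf y\},$$

including any linear equations of the description. For $a\in\mathcal P$, Lemma 1 and (8) give $\theta_t(x(a))\le f_t(x(a))=0$. Thus $\mathcal P\subseteq\mathcal Q_t$. By Proposition 8, $\theta_t(x(a^b))$ is positive for at most $d_t(r^{C_0}\ln2K)^r$ transversals $b$.

Each pair $(b,t)$ has probability at most $m^{-r-1}$. Part 3 of Lemma 1 now gives

$$LB(\theta)\le\sum_td_t\,(r^{C_0}\ln2K)^r\,m^{-r-1}\cdot m\,z^*\le K\Big(\frac{r^{C_0}\ln2K}m\Big)^rz^* .$$

Finally, $\ln2K\le(r+1)\ln m$. □

For fixed $k$ and $\tau$ we have $T=\Theta(m)$, and $S=\Theta(T^k)$ by (3). A certificate with $LB(\theta)\ge\rho z^*$ therefore has size $\Omega(\rho\sqrt S/\log^{k/2}T)$.

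The additional factor in Theorem 2 is $O(T^6)$ on these instances, and its degree does not depend on $k$. Since $k$ is arbitrary, the exponent $1/2$ in Theorem 2 cannot be lowered, even with semidefinite constraints and any other fixed polynomial factor.

Theorem 9 is also uniform in $k$. Taking $m$ to be a large fixed power of $k$ gives a size bound of $\exp(T^{\Omega(1)})$.

## 5 Battery Capacity Decisions

A weak lower bound need not produce a poor policy. Here it does, once a battery has a price.

**Corollary 10.** *Let $0<\rho<1/4$. Each instance of Theorem 4 or Theorem 9 can be extended by one battery with a positive capacity cost so that the following holds. Let $\theta$ be a certificate for the extended instance with at most $\rho m^k$ cuts in the first case, or with size at most $\rho\,(m/(k^C\ln m))^{k/2}$ in the second. Then every policy that installs the capacities of an optimal solution of the master problem costs at least $1/(4\rho)$ times the optimum.*

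*Proof.* Let $z_0$ be the optimal value of the original instance. In both constructions the greedy policy sheds either nothing or a fixed amount $\Delta\le\frac12$. Add a lossless reserve battery at the root, with ample charge and capacity $u_0\in[0,\bar u_0]$, where $\bar u_0=\Delta/(kH)$. Price it so that full capacity costs $2\rho z_0$.

In both constructions $\sum_e\phi_{et}\le n/2$. The greedy policy thus leaves at least $n/2\ge\bar u_0$ to the backup in every outage period. At full capacity the reserve can take over $\bar u_0$ of this in each of the $kH$ outage periods, which removes all shedding. The new optimum is at most $2\rho z_0$.

Restrict $\theta$ to the states in which $u_0=0$ and the reserve has its initial charge. Every original plan extends to a plan that leaves the reserve idle. The restriction is therefore a certificate for the original instance, is no larger than $\theta$, and has master value at least $LB(\theta)$. Theorem 4 or Theorem 9 gives $LB(\theta)\le\rho z_0$.

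All terms of the master objective are nonnegative, so every optimal solution has $u_0\le\bar u_0/2$. The reserve then supplies at most $\Delta/2$ during outages. Include this amount in the root balance in the proof of Lemma 3. Every path that shed $\Delta$ still sheds at least $\Delta/2$, so the policy costs at least $z_0/2$. □

## 6 Conclusions

We have determined the worst-case size of globally valid lower-bound certificates for optimal power flow under stochastic disruptions. For a fixed number of disruptions and a fixed recovery time, cuts can require a constant fraction of the scenario tree. No cut generation rule or sampling scheme changes this. Richer convex approximations reduce the dependence on the tree to its square root, up to a polynomial in the model size, and semidefinite descriptions cannot lower that exponent.

Several questions remain. Our results do not rank DOnly and GenAll on typical networks, and we have not proved them for exponential waiting times. The instance of Theorem 4 sheds load on every path, whereas that of Theorem 9 does so only with probability $m^{-k/2}$. It would be useful to know whether the square-root bound persists when shedding is frequent. Finally, Theorem 2 suggests using cuts for early disruptions and exact extensive forms for late ones. Whether such a certificate can be found in time close to its size is open.
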